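# The attractor of the species composition shrinks to a point in a minimal model of large Gaussian ecosystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimally nonlinear ecosystem model, in which $d$ populations evolve linearly under a non-negativity constraint. The community matrix is Gaussian and fully connected, its reciprocity $\xi\in[-1,1]$ is arbitrary, and there is no influx. We prove that the self-organization of this model is global. Fix any accuracy. With probability exponentially close to one for large $d$, the species composition of every nonzero solution reaches the same state to that accuracy, in a time independent of $d$, and remains there forever. The initial condition may depend on the matrix. Consequently all equilibria, periodic orbits and chaotic sets of the composition, stable or not, have diversity tending to $1/2$ and growth rate tending to $(1+\xi)/\sqrt2$. This rate is the sharp threshold between global extinction and unbounded growth. We also show that the Gardner volumes visited at late times are at least $e^{-Cd}$, in contrast to the replica prediction for typical communities near diversity $1/2$. The proof combines a Gaussian decomposition of the matrix, valid on all subspaces of bounded dimension, with a Lyapunov function built from that decomposition.

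## I. Introduction

Since the work of May [1], large ecosystems have been modeled by differential equations with random interactions. Most predictions for such systems come from counting equilibria or from mean-field theory [2, 3]. The first method does not see cycles or chaos. The second follows an initial state that is independent of the interactions, and lets the number of species diverge before time does. Neither determines the eventual fate of all solutions of one large system. Rigorous global results usually rest on the symmetric part of the community matrix, and miss the predicted thresholds when the interactions are not symmetric [3].

The minimally nonlinear model of Stokić, Hanel and Thurner [4] isolates this problem. It is linear, except that populations stop at zero and are revived when their net input becomes positive. Thomsen, Dubbeldam and Hanel [5] recently split it into an angular part, the species composition, and a radial part, the total population. They observed that the composition is confined to a Gardner volume [6], which for a typical set of active species collapses when their fraction falls to $1/2$. Their simulations approach this critical diversity, and the elliptic law then suggests the growth rate
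$$\lambda_*=(1+\xi)/\sqrt2 .$$

That argument treats the active set as independent of the matrix that selects it. The spectral estimate also applies only to solutions that converge. Simulations show periodic and irregular solutions as well, with an apparently different stability threshold [5]. On the rigorous side, the value of non-negative principal component analysis [7] bounds the growth rate above by $\sqrt{1+\xi}+o(1)$. This exceeds $\lambda_*$ whenever $|\xi|<1$, and gives no lower bound.

In this work we determine the long-time behavior of all solutions at once, up to errors that vanish for large $d$. We assume Gaussian, fully connected interactions and no influx, as in [5]. Our main result, Theorem 1, shows that all compositions enter one small ball in bounded time and never leave it. It yields the diversity, the abundance distribution and the Lyapunov exponent, whether or not the sequence of extinctions and revivals terminates. Theorem 5 shows that the selected communities are nevertheless atypical, because their Gardner volumes do not collapse.

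The proof has two ingredients. First, along any bounded stretch of any solution, the community matrix acts as $U+V^\top$, where $U$ and $V$ produce vectors with Gaussian profiles. Second, the quadratic form of $U$ increases along that stretch until it is nearly maximal. This extends the gradient structure of the symmetric case to every reciprocity.

The first ingredient is a several-vector form of Gordon's comparison theorem [8]. Montanari and Zhou [9] obtained a sharp bound of this kind for one vector. For several vectors the obstruction is the antisymmetric part of the overlap between replicas, and Panchenko [10] showed that the Ghirlanda–Guerra identities remove it. The recent preprint [11] uses these identities to prove an asymptotic matrix Gordon inequality in which the inner Gram matrix is optimized outside the minimum; see also [12, 13]. We need that Gram matrix to depend on the minimizing variable, and we need correlated entries. The appendices prove the required least-squares version in full.

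## II. The minimal model

Let $K=(k_{ij})$ be a $d\times d$ matrix with jointly Gaussian $N(0,1/d)$ entries. They are independent except that $\mathbb E(k_{ij}k_{ji})=\xi/d$ for $i\ne j$, where $\xi\in[-1,1]$. For $\alpha,\beta>0$, the populations $x_i\ge0$ obey
$$
\dot x=\alpha v(x)-\beta x,\qquad 
v_i(x)=\begin{cases}(Kx)_i,&x_i>0,\\ \max\{0,(Kx)_i\},&x_i=0.\end{cases}\tag{1}
$$
Solutions are absolutely continuous and satisfy (1) almost everywhere. They exist and are unique in forward time [14].

We use the polar decomposition of [5], normalized to the unit sphere. Put $y=x/\|x\|$ and $\rho=\log\|x\|$, and measure time in units of $1/\alpha$. Then $y$ lies in $S=\{y\ge0:\|y\|=1\}$, and
$$
\dot y=v(y)-L(y)y,\qquad \dot\rho=L(y)-\beta/\alpha,\qquad L(y)=y\cdot Ky.\tag{2}
$$
Directly from (1), we have $y\cdot v=L$, $\,v\cdot Ky=\|v\|^2$ and $\|\dot y\|\le\|K\|$. The active set is $I_y=\{i:y_i>0\}$, and the diversity is $|I_y|/d$.

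We write $z_\pm=\max(\pm z,0)$ coordinatewise. A $d\times k$ matrix $\Gamma$ is called *$\varepsilon$-Gaussian* if the empirical law of the rows of $\sqrt d\,\Gamma$ is within quadratic Wasserstein distance $\varepsilon$ of $N(0,\mathrm{Id}_k)$. This is a deterministic property, and it applies to vectors with $k=1$.

**Theorem 1.** *There is an absolute constant $C_*$ with the following property. For each $\varepsilon\in(0,1/2)$ there are $c>0$ and $d_0$ such that, for $d\ge d_0$ and $\xi\in[-1,1]$, the following holds with probability at least $1-e^{-cd}$. We have $\|K\|\le3$, and there is an $\varepsilon$-Gaussian vector $g$ such that, for every $y(0)\in S$ and every $t\ge\varepsilon^{-C_*}$:*

1. *$\|y(t)-\sqrt2\,g_+\|\le\varepsilon$ and $\|Ky(t)-g-\xi g_+\|\le\varepsilon$;*
2. *$|L(y(t))-\lambda_*|\le\varepsilon$;*
3. *$I_{y(t)}$ differs from $\{i:g_i>0\}$ in at most $\varepsilon d$ species, and the diversity is within $\varepsilon$ of $1/2$.*

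The vector $g$ depends on $K$, but not on $y(0)$ or $t$. Let $\mathcal A_T$ be the set of states $y(T)$ reached from $S$. It contains $y(t)$ for every solution and every $t\ge T$. The global attractor $\bigcap_T\mathcal A_T$ contains every equilibrium, periodic orbit and limit set of the angular dynamics. By Theorem 1 its diameter tends to zero in probability, and the surviving species have asymptotically half-normal abundances.

## III. Gaussian decomposition

For a fixed unit vector $x$, the vector $Kx$ has a nearly Gaussian profile. This can fail when $x$ depends on $K$. The next theorem restricts the way in which it fails. Write $\bar\xi=\sqrt{1-\xi^2}$.

**Theorem 2.** *For each $n\in\mathbb N$ and $\nu\in(0,1)$ there are $c>0$ and $d_0$ such that, for $d\ge d_0$ and $\xi\in[-1,1]$, the following holds with probability at least $1-e^{-cd}$. We have $\|K\|\le3$. Moreover, for every subspace $E\subset\mathbb R^d$ of dimension at most $n$ there are $d\times3n$ matrices $O,G,G'$ such that $O$ has orthonormal columns, $\Gamma=(G,G')$ is $\nu$-Gaussian, and the matrices*
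$$V=GO^\top,\qquad W=G'O^\top,\qquad U=\xi V+\bar\xi W$$
*satisfy, for all unit vectors $x\in E$,*
$$
\|Kx-Ux-V^\top x\|\le\nu,\qquad \|x-OO^\top x\|\le\nu.\tag{3}
$$

The proof is in Appendix B. The matrices $O$ and $\Gamma$ depend on $K$ and $E$, and no independence is asserted. The form $U+V^\top$ parallels the representation of free circular variables by creation and annihilation operators [15]. Here it also retains information about coordinates, which is what the constraint $y\ge0$ requires.

In the rest of the main text, $\nu$ is small, and the constants $c,C$ and those in $O(\cdot)$ are absolute, except in probability bounds. In particular they do not depend on $n$.

Couple a uniformly chosen row of $\sqrt d\,\Gamma$ to a standard Gaussian vector. This gives $\|\Gamma\|\le1+\nu$. For unit vectors $a,b$ at angle $\theta\in[0,\pi]$, it also gives
$$
(\Gamma a)_+\cdot(\Gamma b)_-=\chi(\theta)+O(\nu),\qquad
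(\Gamma a)_+\cdot(\Gamma b)_+=\tfrac12\cos\theta+\chi(\theta)+O(\nu),\tag{4}
$$
where
$$\chi(\theta)=\frac{\sin\theta-\theta\cos\theta}{2\pi}\ge c\,\theta^3 .$$
These Gaussian integrals are the arc-cosine kernel [16].

Call $y\in S$ *resolved* if it satisfies (3) with $8\nu$ in place of $\nu$. Every $y\in S$ within $\nu$ of a unit vector of $E$ is resolved. For resolved $y$, define
$$
a=(\xi O^\top y,\ \bar\xi O^\top y),\qquad b=\Gamma^\top y,\qquad \eta=Uy=\Gamma a,\qquad \zeta=\Gamma b/\|b\|.
$$
If $b=0$, use any unit vector for $b/\|b\|$. We have $\|a\|=1+O(\nu)$, so $\|\eta_+\|^2=\frac12+O(\nu)$. Since $y\ge0$,
$$
\big(\|V^\top y\|^2+\|W^\top y\|^2\big)^{1/2}=\|b\|=y\cdot\zeta\le\|\zeta_+\|=2^{-1/2}+O(\nu).\tag{5}
$$

## IV. Angular dynamics: The global attractor

### A. A Lyapunov function

For resolved $y$ let $F(y)=y\cdot Uy=a\cdot b$, and set
$$
\Delta=2^{-1/2}-F+C_0\nu,\qquad 
D=\Big(\tfrac12-\|b\|^2+C_0\nu\Big)+\sum_{i\in I_y}(\eta_i)_-^2 .
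$$
By (5), we can fix $C_0$ so that both $\Delta$ and the bracket in $D$ are at least $\nu$. Also $\Delta,D\le2$.

**Lemma 3.** *On any time interval on which a solution is resolved, $\dot F\ge cD^3-C\nu$ almost everywhere.*

*Proof.* Put $e=Ky-\eta$ and $f=W^\top y$, so that $e=V^\top y+O(\nu)$. Every species satisfies
$$
e_i^2\ge v_i^2-2v_i\eta_i+(\eta_i)_+^2+(\eta_i)_-^2\,\mathbf 1_{\{y_i>0\}}.
$$
If $v_i=(Ky)_i$, this follows from $e_i=v_i-\eta_i$. Otherwise $y_i=v_i=0$ and $(Ky)_i<0$. Then $e_i<-\eta_i$, so $e_i^2\ge(\eta_i)_+^2$.

Sum over $i$, using $\|e\|^2=\|b\|^2-\|f\|^2+O(\nu)$. We obtain
$$
2\,v\cdot\eta\ \ge\ \|v\|^2+\|f\|^2+D-C\nu.\tag{6}
$$

Let $s_\pm=\sqrt{1\pm\xi}$ and $z=s_+v+s_-f$. We have
$$U^\top y=\xi e+s_+s_-f+O(\nu),\qquad v\cdot e=\|v\|^2-v\cdot\eta .$$
Hence, by (2) and (6),
$$
\begin{aligned}
\dot F&=v\cdot(\eta+U^\top y)-2LF\\
&=s_-^2\,v\cdot\eta+\xi\|v\|^2+s_+s_-\,v\cdot f-2LF+O(\nu)\\
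&\ge\tfrac12\|z\|^2-2LF+\tfrac12s_-^2D-C\nu .
\end{aligned}
$$
Pairing the formula for $U^\top y$ with $y$ gives $F=\xi(L-F)+s_+s_-\,y\cdot f+O(\nu)$. Equivalently,
$$s_+\,y\cdot z=L+s_+^2F+O(\nu).$$
This allows us to complete the square. With $r=z-2s_+Fy$,
$$
\dot F\ \ge\ \tfrac12\|r\|^2+\tfrac12(1-\xi)D-C\nu.\tag{7}
$$
For $\xi\le0$ this proves the lemma.

For $\xi>0$ put $w=v-2Fy=(r-s_-f)/s_+$. By (6),
$$
D-C\nu\le2v\cdot\eta-\|v\|^2=2w\cdot(\eta-2Fy)-\|w\|^2\le C(\|r\|+s_-).
$$
Thus $D^2\le C(\|r\|^2+s_-^2+\nu)$. Multiplying by $D\le2$ gives $D^3\le C(\|r\|^2+s_-^2D+\nu)$, and (7) again proves the lemma. ∎

We next show that $D$ is small only near the maximum of $F$.

**Lemma 4.** *Every resolved $y$ satisfies $\Delta\le CD^{1/3}$ and*
$$
\|y-\sqrt2\,\eta_+\|+\|Ky-\eta-\xi\eta_+\|\le C\Delta^{1/2}.\tag{8}
$$

*Proof.* Since $y\cdot\zeta_+\ge\|b\|$, we have
$$\|y-\sqrt2\zeta_+\|^2\le2-2\sqrt2\|b\|+C\nu\le CD.$$
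Cauchy–Schwarz on $I_y$ gives $y\cdot\eta_-\le D^{1/2}$. Therefore $\zeta_+\cdot\eta_-\le CD^{1/2}$. By (4), the angle $\theta$ between $a$ and $b$ is at most $CD^{1/6}$. It follows that
$$F=\|a\|\|b\|\cos\theta\ge2^{-1/2}-CD^{1/3},$$
which is the first claim.

For the second, $y\cdot\eta_+\ge F$ and (5) give
$$
\|y-\sqrt2\eta_+\|^2\le2-2\sqrt2F+C\nu,\qquad \|b-a/\sqrt2\|^2\le1-\sqrt2F+C\nu.
$$
Both right sides are $O(\Delta)$. The first block of $b$ is $G^\top y$, so
$$V^\top y=OG^\top y=\xi y/\sqrt2+O(\Delta^{1/2}).$$
Inserting this in (3) yields (8). ∎

### B. Species composition

We now prove parts 1 and 2 of Theorem 1. By Lemmas 3 and 4, a resolved solution obeys
$$\dot\Delta\le-c_1\Delta^9+C_1\nu,$$
with absolute constants $c_1,C_1$. For small $\delta>0$, choose in order
$$
\nu=\frac{c_1\delta^9}{2C_1},\qquad T=\frac4{c_1\delta^9},\qquad n=2\lceil3T/\nu\rceil+2 .
$$
From here on we work on the event of Theorem 2 for these $n$ and $\nu$. The remaining argument is deterministic.

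Take any $y,y'\in\mathcal A_T$. They are the endpoints of two solutions on $[0,T]$, each of speed at most 3. Sample both solutions at time steps of at most $\nu/3$, and let $E$ be the span of the samples. Theorem 2 supplies a single decomposition that resolves both solutions throughout $[0,T]$.

Along either solution, $\Delta$ decreases at rate at least $c_1\delta^9/2$ whenever $\Delta\ge\delta$. As $\Delta\le2$ initially, we conclude that $\Delta(y),\Delta(y')\le\delta$.

Let $a',\eta'$ be the vectors associated with $y'$, and let $\theta$ be the angle between $a$ and $a'$. By (3), $y\cdot y'=\cos\theta+O(\nu)$. By (8) and (4),
$$
y\cdot y'=2\eta_+\cdot\eta'_++O(\delta^{1/2})=\cos\theta+2\chi(\theta)+O(\delta^{1/2}).
$$
Thus $\chi(\theta)\le C\delta^{1/2}$, and $\|y-y'\|\le C\delta^{1/6}$. This last bound no longer refers to the decomposition, and it holds for all pairs in $\mathcal A_T$.

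Fix one $y'\in\mathcal A_T$ and one such decomposition, and set $g=\eta'$. This vector is $O(\nu)$-Gaussian. By (8) and $\|K\|\le3$,
$$
\|y-\sqrt2g_+\|+\|Ky-g-\xi g_+\|\le C\delta^{1/6}\qquad\text{for all }y\in\mathcal A_T.\tag{9}
$$
In particular,
$$L(y)=\sqrt2(1+\xi)\|g_+\|^2+O(\delta^{1/6})=\lambda_*+O(\delta^{1/6}).$$

### C. Diversity

Estimate (9) still allows many species to be active at tiny abundances. One further unit of time excludes this. Fix a solution and a time $t\ge T+1$, and put
$$
m_i=\sup_{[t-1,t]}\Big(|y_i-\sqrt2(g_i)_+|+|(Ky)_i-g_i-\xi(g_i)_+|\Big).
$$
On a unit interval, $\sup\varphi^2\le\int(\varphi^2+2|\varphi\dot\varphi|)$. Apply this to both terms and sum over $i$. Together with (9) and $\|\dot y\|\le3$, it gives $\|m\|^2\le C\delta^{1/6}$.

If $g_i>5m_i$, then $y_i(t)>0$. Suppose instead that $g_i<-5m_i$ and $y_i(t)>0$. Then $(Ky)_i<0$ on $[t-1,t]$, so the species cannot have been revived there and was active throughout. Hence
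$$\dot y_i=(Ky)_i-Ly_i\le g_i+4m_i .$$
This gives $y_i(t)\le g_i+5m_i<0$, a contradiction. The sets $I_{y(t)}$ and $\{g_i>0\}$ therefore differ only where $|g_i|\le5m_i$.

Couple $\sqrt d\,g_i$, for a uniform index $i$, to a standard Gaussian variable. For any $\kappa>0$, Markov's inequality bounds the fraction of such indices by
$$\kappa+C(\|m\|^2+\nu^2)/\kappa^2 .$$
The choice $\kappa=\delta^{1/18}$ makes this $O(\delta^{1/18})$. The same coupling shows that the fraction of positive $g_i$ is $\frac12+O(\delta^{1/18})$.

Finally take $\delta=c\,\varepsilon^{18}$ with $c$ small. Then $T+1\le\varepsilon^{-C_*}$ for an absolute $C_*$, and Theorem 1 is proved. ∎

### D. Gardner volumes

The Gardner volume $\mathcal V(I)$ is the fraction of the face $\{y\in S:I_y=I\}$ on which $(Ky)_i<0$ for all $i\notin I$. For sets $I$ independent of $K$, the replica computation in [5] predicts that the large-$d$ limit of $d^{-1}\log\mathcal V(I)$ diverges to $-\infty$ as the diversity decreases to $1/2$. The dynamics reaches this diversity, but on the sets it selects there is no divergence.

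**Theorem 5.** *There are absolute constants $T_0,C,c>0$ such that, for all large $d$ and all $\xi\in[-1,1]$, with probability at least $1-e^{-cd}$,*
$$\mathcal V(I_{y(t)})\ge e^{-Cd}\qquad\text{for every }y(0)\in S\text{ and every }t\ge T_0.$$

*Proof.* Let $\kappa$ be a small absolute constant. Apply Theorem 1 with $\varepsilon=\kappa$, and set $T_0=\kappa^{-C_*}$. Apply Theorem 2 to $K^\top$, which has the law of $K$, with $n=1$ and $\nu=\kappa$.

In this proof, $o(1)$ denotes a quantity bounded by a universal function of $\kappa$ that vanishes as $\kappa\to0$. We use two properties of an $O(\kappa)$-Gaussian vector. Its restriction to any $o(1)d$ coordinates has norm $o(1)$. Its restriction to any set of at least $d/3$ coordinates has squared norm at least an absolute $c_0\in(0,1)$.

Let $y=y(t)$ and $I=I_y$, and let $P$ be the coordinate projection onto $I$. Define the constraint matrix $M:\mathbb R^I\to\mathbb R^d$ by $Mw=w-(\mathrm{Id}-P)Kw$. Then $\mathcal V(I)$ is at least the standard Gaussian measure of the cone $\{Mw>0\}$. We claim that
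$$
\|M^\top\mu\|\ge\kappa\|\mu\|\qquad\text{for all }\mu\ge0.\tag{10}
$$

Suppose that a unit vector $\mu\ge0$ violates (10). Theorem 1 gives $My=\sqrt2g_++g_-+o(1)$, so
$$\mu\cdot|g|\le M^\top\mu\cdot y+o(1)\le\iota$$
for some $0<\iota=o(1)$. For any $O(\kappa)$-Gaussian vector $h$, the inequality $|h_i|\le\iota^{-1/2}|g_i|$ fails on only $o(1)d$ coordinates. Therefore
$$
\mu\cdot|h|=o(1).\tag{11}
$$

Let $\mu'=(\mathrm{Id}-P)\mu$. The decomposition of $K^\top$ on a line containing $\mu'$ gives
$$K^\top\mu'=\|\mu'\|h+OG^\top\mu'+o(1),$$
with an $O(\kappa)$-Gaussian $h$. Applying (11) to the three columns of $G$ shows that the middle term is $o(1)$. Thus
$$M^\top\mu=P\mu-\|\mu'\|Ph+o(1).$$
The two main terms have inner product $o(1)$, again by (11). Since $|I|\ge d/3$, we get $\|M^\top\mu\|^2\ge c_0-o(1)$. For small $\kappa$ this is a contradiction, which proves (10).

By the minimax theorem and (10),
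$$\max_{\|w\|\le1}\min_i(Mw)_i=\min_{\mu\ge0,\ \sum_i\mu_i=1}\|M^\top\mu\|\ge\kappa/\sqrt d .$$
So some $w_0$ with $\|w_0\|\le\sqrt d/\kappa$ has $Mw_0\ge1$ coordinatewise. The cone then contains $w_0+Q$, where $Q=\{w:\|Mw\|_\infty<1\}$.

The rows of $M$ have norm at most 3. Šidák's inequality [17] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $Q$ has measure at least $e^{-Cd}$. Translating a symmetric set by $w_0$ multiplies its Gaussian measure by at least $e^{-\|w_0\|^2/2}$, which finishes the proof. ∎

## V. Radial dynamics: The stability threshold

Integrate the radial equation in (2). Use $|L-\lambda_*|\le5$ up to time $\varepsilon^{-C_*}$, and Theorem 1 afterwards.

**Corollary 6.** *On the event of Theorem 1, every nonzero solution satisfies, for all $t\ge0$,*
$$
\Big|\log\frac{\|x(t)\|}{\|x(0)\|}-\Big(\lambda_*-\frac\beta\alpha\Big)t\Big|\le\varepsilon t+5\varepsilon^{-C_*}.
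$$
*In particular, for fixed $\alpha,\beta,\xi$, the following holds with probability exponentially close to one as $d\to\infty$. If $\beta/\alpha>\lambda_*$, the origin is globally exponentially stable. If $\beta/\alpha<\lambda_*$, every nonzero solution grows exponentially.*

All Lyapunov exponents $\limsup_{t\to\infty}\rho(t)/t$ thus converge in probability to $\lambda_*-\beta/\alpha$, uniformly in the initial state, with the limit in time taken first. For $\xi=0$ and $d=100$, the simulations in [5] place the threshold for infinite event sequences near $0.62$, below $2^{-1/2}$. Corollary 6 shows that this difference is a finite-size effect.

## VI. Nonlinear extension

Reference [5] also replaces $\alpha$ by $1-\|x\|/A$ on the region $0<\|x\|<A$. After a change of time the angular equation is unchanged, and
$$\dot\rho=L(y)-\frac{\beta}{1-e^\rho/A}.$$
The right side decreases in $\rho$ and tends to $-\infty$ as $\rho\to\log A$. Each solution therefore stays bounded away from $\|x\|=A$, and the new time runs to infinity.

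Suppose that $\beta<\lambda_*-\varepsilon$. On the event of Theorem 1, comparison with the two scalar equations in which $L=\lambda_*\pm\varepsilon$ gives, for every solution,
$$
A\Big(1-\frac\beta{\lambda_*-\varepsilon}\Big)\le\liminf_{t\to\infty}\|x\|\le\limsup_{t\to\infty}\|x\|\le A\Big(1-\frac\beta{\lambda_*+\varepsilon}\Big).
$$
For fixed $\beta<\lambda_*$, all limit sets of nonzero solutions thus concentrate, as $d\to\infty$, at the single population state $\sqrt2A(1-\beta/\lambda_*)g_+$.

## VII. Discussion and Outlook

The diversity $1/2$ and growth rate $(1+\xi)/\sqrt2$ predicted in [5] hold asymptotically for every solution. The mechanism we find is the monotonicity (7), which does not require a collapse of the available phase space. The value $1/2$ enters twice. A non-negative vector has at most half of its squared norm in a space of Gaussian profiles, by (5). A Gaussian profile has half of its squared norm in its positive part. These two halves cancel in (6), leaving a remainder of definite sign.

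The function $F$ depends on the stretch of solution under consideration, and increases only up to a small error. It is therefore compatible with the periodic orbits seen in [5]. Our results show that their amplitude vanishes for large $d$. They do not decide whether the event sequence is finite, and they give no rate in $d$ for the diameter of the attractor. We have not tried to optimize the time $\varepsilon^{-C_*}$. Sparse or non-Gaussian interactions and influx are not covered.

Theorem 2 makes no reference to the dynamics. It reduces statements about all solutions of a random system to inequalities for $U+V^\top$, and may be useful for other models with non-reciprocal interactions.

## Appendix A: Symmetry of overlaps

The following lemma is a uniform version of Panchenko's symmetry theorem [10]. We give a direct proof that avoids ultrametricity. The derivation of the Ghirlanda–Guerra identities is the standard one [18, 19].

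**Lemma 7.** *For $k\in\mathbb N$ and $\tau>0$ there is a constant $C_{k,\tau}$ with the following property. Given antisymmetric $N\times N$ matrices $J_1,\dots,J_k$ of norm at most one, there is a random polynomial $h$ on $\mathbb R^N$ such that:*

1. *$\Lambda=\sup_{\|a\|\le1}(|h|+\|\nabla h\|+\|\nabla^2h\|)$ satisfies $\mathbb E\Lambda^2\le C_{k,\tau}N$.*
2. *For every finitely supported probability measure $\mu$ on the unit sphere and every $j$, we have $\mathbb E\langle|a_1^\top J_ja_2|\rangle\le3\tau$. Here $\langle\cdot\rangle$ averages independent samples $a_1,a_2,\dots$ from the probability measure proportional to $e^h\mu$.*

*Proof.* We may assume $\tau<1/2$.

**The perturbation.** Put $\omega_j(a,a')=a^\top J_ja'$. For $1\le p\le p_0$ and $j\le k$, consider the kernels
$$(a\cdot a')^{2p}\qquad\text{and}\qquad(a\cdot a')^{2p}+\omega_j(a,a')^{2p}.$$
They are positive semidefinite, because $\mathrm{Id}+J_j^{\otimes2p}$ is symmetric with spectrum in $[0,2]$. They equal one when $a=a'$ is a unit vector.

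Let $h_1,\dots,h_{\ell_0}$ be independent centered Gaussian polynomials with these covariances. Set $h=s\sum_\ell q_\ell h_\ell$, where $q$ is uniform on $[1,2]^{\ell_0}$. The numbers $p_0$ and $s\ge1$ will depend only on $k$ and $\tau$. Each $h_\ell$ is given by a Gaussian tensor of covariance at most $2\,\mathrm{Id}$. A net on the sphere bounds the second moment of its multilinear norm by $C_pN$. This proves part 1.

**The identities.** For the moment, let $\mathbb E$ act at fixed $q\in[0,3]^{\ell_0}$. The function $\mathcal F(q)=\log\int e^h d\mu$ is convex. The Gaussian Poincaré inequality and integration by parts give
$$\operatorname{Var}\mathcal F\le9\ell_0s^2,\qquad 0\le\partial_\ell\mathbb E\mathcal F\le3s^2.$$
Since $\partial_\ell^2\mathcal F=s^2\langle(h_\ell-\langle h_\ell\rangle)^2\rangle$, the $q$-average of $\mathbb E\langle(h_\ell-\langle h_\ell\rangle)^2\rangle$ is at most 3. For $0<b\le1$, convexity in $q_\ell$ gives
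$$
|\partial_\ell\mathcal F-\partial_\ell\mathbb E\mathcal F|(q_\ell)\le\partial_\ell\mathbb E\mathcal F(q_\ell+b)-\partial_\ell\mathbb E\mathcal F(q_\ell-b)+\frac1b\sum_{q'\in\{q_\ell,\,q_\ell\pm b\}}|\mathcal F-\mathbb E\mathcal F|(q').
$$
With $b=s^{-1/2}$, the expectation of the right side has $q$-average at most $C_{\ell_0}s^{3/2}$. As $\partial_\ell\mathcal F=s\langle h_\ell\rangle$, the $q$-average of $\mathbb E\langle|h_\ell-\mathbb E\langle h_\ell\rangle|\rangle$ is at most $C_{\ell_0}s^{1/2}$.

Let $f$ be a function of $m$ samples with $|f|\le1$, and let $i\le m$. Write $\kappa$ for the covariance of $h_\ell$, and $\kappa_{ii'}=\kappa(a_i,a_{i'})$. Integrating $\mathbb E\langle fh_\ell(a_i)\rangle-\mathbb E\langle f\rangle\mathbb E\langle h_\ell\rangle$ by parts and dividing by $sq_\ell$, we obtain
$$
m\,\mathbb E\langle f\kappa_{i,m+1}\rangle=\mathbb E\langle f\rangle\,\mathbb E\langle\kappa_{12}\rangle+\sum_{i'\le m,\ i'\ne i}\mathbb E\langle f\kappa_{ii'}\rangle+\mathrm{err}.\tag{A1}
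$$
The $q$-average of $|\mathrm{err}|$ is at most $C_{\ell_0}s^{-1/2}$.

Identity (A1) is linear in $\kappa$ and exact for constants. It therefore holds for polynomials of degree at most $p_0$ in $\omega_j^2$. By uniform approximation it holds for any prescribed continuous function of $|\omega_j|$, with arbitrarily small averaged error, if we take first $p_0$ and then $s$ large. These choices do not depend on $N$, $J_j$ or $\mu$.

**There are no large cliques.** Fix $\omega=\omega_j$. Suppose that $2^m$ unit vectors have pairwise $|\omega|\ge\tau$. The signs of $\omega$ define a tournament, which contains a transitive subtournament on $m$ vertices. We may thus assume $\omega(a_i,a_{i'})\ge\tau$ for $i<i'\le m$.

By Hilbert's inequality, the matrix with off-diagonal entries $1/(i'-i)$ and zero diagonal has norm at most $\pi$. Its tensor product with $J_j$ obeys the same bound, so
$$
\tau m\log(m/2)\le\sum_{i\ne i'}\frac{\omega(a_i,a_{i'})}{i'-i}\le\pi m .
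$$
Hence there is $m_0=m_0(\tau)\ge3$ such that no $m_0$ unit vectors have pairwise $|\omega|\ge\tau$.

**Conclusion.** Choose $2\tau=\tau_2>\dots>\tau_{m_0}=\tau$. Let $f_m$ be the indicator that the first $m$ samples have pairwise $|\omega|\ge\tau_m$. For $2\le m<m_0$, take a continuous function $\kappa\in[0,1]$ of $|\omega|$ that equals one on $[\tau_m,1]$ and zero on $[0,\tau_{m+1}]$. Then
$$f_{m+1}\ge f_m\Big(1-\sum_{i\le m}(1-\kappa_{i,m+1})\Big).$$
By (A1), up to its error terms,
$$\mathbb E\langle f_{m+1}\rangle\ge\mathbb E\langle f_m\rangle\,\mathbb E\langle\kappa_{12}\rangle\ge\mathbb E\langle f_m\rangle\,\mathbb E\langle f_2\rangle.$$
Since $f_{m_0}=0$, the quantity $(\mathbb E\langle f_2\rangle)^{m_0-1}$ is bounded by a fixed finite sum of errors. By Jensen's inequality, we can make the $q$-average of $\mathbb E\langle f_2\rangle$ at most $\tau$. Part 2 follows from $|\omega(a_1,a_2)|\le2\tau+f_2$. ∎

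## Appendix B: Proof of the Gaussian decomposition

Multiplying the diagonal of $K$ by $\sqrt{1+\xi}$ changes $K$ by at most $\nu$ in norm, outside an event of exponentially small probability. We may therefore assume
$$\mathbb E(k_{ij}k_{i'j'})=(\delta_{ii'}\delta_{jj'}+\xi\delta_{ij'}\delta_{ji'})/d.$$
With either diagonal, the standard bounds on the symmetric and antisymmetric parts give $\|K\|\le3$ outside such an event, because $2\sqrt2<3$.

In this appendix $|\cdot|$ is the Frobenius norm, constants may depend on $n$, and $o(1)$ refers to $d\to\infty$.

Let $\mathcal B$ be the set of pairs $(X,H)$ of $d\times n$ matrices with $X^\top X=\mathrm{Id}$ and $|H|\le3\sqrt n$. For a nonempty finite $\mathcal S\subset\mathcal B$, let $\Sigma$ consist of all $\sigma=(O,H)$ such that $O=(X,O_2)$ has $3n$ orthonormal columns and $(X,H)\in\mathcal S$. Let $\Gamma=(G,G')$ now have independent $N(0,1/d)$ entries, independent of $K$, and put
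$$K^O=(\xi G+\bar\xi G')O^\top+OG^\top .$$

**Proposition 8.** *For fixed $n$, uniformly in $\mathcal S$ and $\xi$,*
$$\mathbb E\min_\Sigma|K^OX-H|^2\le\mathbb E\min_{\mathcal S}|KX-H|^2+o(1).$$

*Proof.* **The interpolation.** Fix $\delta\in(0,1)$, and let $G''$ be a further independent $d\times n$ matrix of $N(0,1/d)$ entries. For $t\in[0,1]$ set $\Pi=\mathrm{Id}-OO^\top$ and
$$
\begin{aligned}
Z_\sigma&=\sqrt t\,KX+\sqrt{1-t}\,K^OX,\\
\Psi_\sigma&=\tfrac12|Z_\sigma-H|^2+\tfrac12|\Pi(Z_\sigma-H)|^2+\delta\sqrt{1-t}\,\operatorname{tr}(X^\top G'').
\end{aligned}
$$
The gradient of $\Psi_\sigma$ in $Z_\sigma$ is $u=(\mathrm{Id}+\Pi)(Z_\sigma-H)$. Write $A=O^\top u$ and $A_1=X^\top u$.

Split $G=(G_1,G_2)$ and $G'$ in the same way as $O$. Then
$$K^OX=\xi G_1+\bar\xi G'_1+XG_1^\top X+O_2G_2^\top X.$$
This involves $O_2$ only through its restriction to an $n$-dimensional subspace of $\mathbb R^{2n}$ containing the range of $G_2^\top X$. We can redefine $O_2$ on the $n$ complementary directions so that the range of $O$ contains the columns of $Z_\sigma-H$. This leaves $Z_\sigma$ unchanged and removes the second term of $\Psi_\sigma$. That term therefore does not affect $\min_\Sigma\Psi$, and
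$$
\tfrac18|\Pi u|^2\le\Psi_\sigma-\min_\Sigma\Psi.\tag{B1}
$$

**The Gibbs measure.** The variable $R=1+\|K\|+\|\Gamma\|+\|G''\|$ has bounded moments of every order, and $\mathbb P(R>10)\to0$. We have $|u|\le CR$, and $\Psi$ is $CR^2$-Lipschitz in $\sigma$. Choose a deterministic net $\Sigma'\subset\Sigma$ of size at most $e^{C_\delta d}$ such that
$$\min_{\Sigma'}\Psi\le\min_\Sigma\Psi+\delta^2R^2/3200 .$$
Set the inverse temperature to $B=32C_\delta/\delta^2$.

Regard $\Phi_\sigma=(X,u,A,1)$ as a vector in $\mathbb R^N$, where $N\le Cd$, and put $a_\sigma=\Phi_\sigma/|\Phi_\sigma|$. For two configurations $\sigma,\sigma'$, each entry of
$$
X^\top X'-X'^\top X,\qquad X^\top u'-X'^\top u,\qquad A-A'\tag{B2}
$$
is an antisymmetric bilinear form in $(\Phi_\sigma,\Phi_{\sigma'})$ of norm at most one. The number of entries depends only on $n$. Let $\Omega$ be the sum of their absolute values.

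Take $h$ from Lemma 7 for these forms, with $\tau=\delta/B$, independently of everything else. Define
$$
\phi(t)=\frac1{Bd}\,\mathbb E\log\sum_{\sigma\in\Sigma'}\exp\big(-Bd\,\Psi_\sigma+h(a_\sigma)\big),
$$
and let $\langle\cdot\rangle$ average independent samples $\sigma,\sigma'$ with these weights. By construction,
$$
\phi(t)=-\tfrac12\mathbb E\min_\Sigma|Z_\sigma-H|^2+O(\delta)+o(1).\tag{B3}
$$

Apply Lemma 7 conditionally on $(K,\Gamma,G'')$, with $\mu$ the law of $a_\sigma$ under the weights $e^{-Bd\Psi_\sigma}$. This gives the first estimate below. The second follows from (B1), which on $\{R\le10\}$ bounds the Gibbs probability of $|\Pi u|>\delta$ by $e^{2\Lambda-2C_\delta d}$. Thus
$$
\mathbb E\big[\mathbf 1_{\{R\le10\}}\langle\Omega\rangle\big]\le C\tau,\qquad \mathbb E\langle\mathbf 1_{\{|\Pi u|>\delta\}}\rangle=o(1).\tag{B4}
$$

**The derivative.** Holding $u,u'$ fixed, let $\mathcal C(\sigma,\sigma')/d$ be the covariance of $\operatorname{tr}(u^\top KX)$ and $\operatorname{tr}(u'^\top KX')$, minus the same covariance with $K^O$ and $K^{O'}$ in place of $K$. Direct computation gives
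$$
\begin{aligned}
\mathcal C(\sigma,\sigma')={}&\operatorname{tr}\big[u^\top u'(X'^\top X-\mathrm{Id})\big]-\operatorname{tr}\big[A'^\top AX^\top X'\big]\\
&+\xi\operatorname{tr}\big[X^\top u'X'^\top u-A_1X^\top u'-A_1'X'^\top u\big].
\end{aligned}\tag{B5}
$$
In particular, $\mathcal C(\sigma,\sigma)=-|A|^2-\xi\operatorname{tr}(A_1^2)$. Read as a quadratic form in $u$, this shows that the covariance matrices of $KX$ and $K^OX$ differ by a matrix of rank at most $3n^2$ and norm at most $2/d$.

Differentiate $\phi$ and integrate by parts in the Gaussian variables, conditionally on $h$. The term containing the Hessian of $\Psi_\sigma$ is $O(1/d)$, by the preceding rank bound. The vector $\Phi_\sigma$ is affine in $Z_\sigma$ with bounded linear part, and $|\Phi_\sigma|\ge1$. Hence the gradient and Hessian of $h(a_\sigma)/(Bd)$ in $Z_\sigma$ are $O(\Lambda/d)$, and they contribute $o(1)$. Uniformly in $t\in(0,1)$, what remains is
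$$
\phi'(t)=\frac B2\,\mathbb E\Big\langle\mathcal C(\sigma,\sigma)-\mathcal C(\sigma,\sigma')-\frac{\delta^2}2|X-X'|^2\Big\rangle+o(1).\tag{B6}
$$
The last term in the average comes from $G''$.

**The sign.** Put $Y=X-X'$ and $w=u-u'$. Up to errors $O(\Omega)$,
$$
X^\top X'=X'^\top X=\mathrm{Id}-\tfrac12Y^\top Y,\qquad X^\top u'=X'^\top u=A_1-\tfrac12Y^\top w,\qquad A'=A.
$$
We also have the exact identities
$$u^\top u'+u'^\top u=u^\top u+u'^\top u'-w^\top w,\qquad u^\top u=A^\top A+u^\top\Pi u.$$
Substituting in (B5), we find on $\{R\le10\}$ that
$$
\begin{aligned}
\mathcal C(\sigma,\sigma')-\mathcal C(\sigma,\sigma)={}&\tfrac14\Big(|wY^\top|^2+\xi\operatorname{tr}\big[(wY^\top)^2\big]\Big)\\
&-\tfrac14\Big(|\Pi uY^\top|^2+|\Pi'u'Y^\top|^2\Big)+O(\Omega).
\end{aligned}
$$
The first bracket is non-negative because $|\xi|\le1$. When $|\Pi u|,|\Pi'u'|\le\delta$, the second term is at least $-\delta^2|Y|^2/2$. The integrand in (B6) is then at most $C\Omega$.

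The integrand is always $O(R^2)$, so the exceptional events contribute $o(1)$. By (B4),
$$\phi'(t)\le CB\tau+o(1)=C\delta+o(1).$$
Integrate over $t$ and use (B3) at both ends. Letting first $d\to\infty$ and then $\delta\to0$ proves the proposition. ∎

*Proof of Theorem 2.* Round the entries of $(X,H)\in\mathcal B$ toward zero to multiples of $\nu/\sqrt{2nd}$. Call the multiset of rounded rows the *type* of the pair. Two pairs of the same type are within $2\nu$ of each other after a row permutation.

There are only $e^{o(d)}$ types. In units of the mesh, the rows are integer vectors of total squared length at most $C_\nu d$. The multiplicities of the rows of length at most $\log d$ can be chosen in at most $(d+1)^{(2\log d+1)^{2n}}$ ways. There are at most $C_\nu d/\log^2d$ longer rows, each with polynomially many possible values.

For each type, fix a representative in $\mathcal B$ and let $\mathcal S$ be its orbit under row permutations. The quantity $m_{\mathcal S}=\min_{\mathcal S}|KX-H|$ is 1-Lipschitz in $K$, and has variance at most $2/d$. By Gaussian concentration and a union bound, with probability at least $1-e^{-cd}$,
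$$\|K\|\le3\qquad\text{and}\qquad\mathbb Em_{\mathcal S}\le m_{\mathcal S}+\nu\quad\text{for all types}.$$
Fix $K$ in this event.

Given $E$, enlarge it to dimension $n$ and choose an orthonormal basis $X_0$. Let $\mathcal S$ be the orbit attached to the type of $(X_0,KX_0)$. Then $m_{\mathcal S}\le8\nu$, so this orbit satisfies $\mathbb Em_{\mathcal S}^2\le81\nu^2+2/d$. By Proposition 8 and Markov's inequality, for large $d$,
$$\min_\Sigma|K^OX-H|\le20\nu$$
with probability at least $1/2$ over $\Gamma$. By the law of large numbers, $\Gamma$ is $\nu$-Gaussian with probability tending to one. Choose a realization with both properties, and a minimizer $(O,H)$.

A common row permutation of $\Gamma$, $O$ and $H$ preserves the residual $|K^OX-H|$ and the $\nu$-Gaussian property. Choose one that brings $(X,H)$ within $2\nu$ of $(X_0,KX_0)$. Since $\|K^O\|\le4$,
$$|(K-K^O)X_0|\le30\nu,\qquad|(\mathrm{Id}-OO^\top)X_0|\le2\nu .$$
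Finally, $K^O=U+V^\top$. Replacing $\nu$ by $\nu/31$ also absorbs the change of the diagonal, and proves (3). ∎
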